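# Learning all features of a deep sine network: squared frequencies add between skip connections

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of learning the features of a random deep network with sine activations. Hwang, Kim and Yang [1] showed that one gradient step finds the direction and the magnitude of $u$ in the target $\sin(\langle u,x\rangle)$, from a signal of size $e^{-\|u\|^2/2}$. We consider fully connected targets with $d$ Gaussian inputs, width $d$ and up to $d^{1/8}$ layers, in which an arbitrary set of layers is connected to the scalar output. Layer $l$ has frequency scale $\gamma_l$, with $\gamma_l^2$ at least a constant multiple of $\log d$. Let $\omega^2$ be the largest sum of the $\gamma_l^2$ over the layers between two consecutive connections to the output. We prove that all weights and biases can be recovered with $e^{\omega^2}d^{O(1)}$ noisy samples, and that statistical query algorithms need $e^{\omega^2}d^{-O(1)}$. The bounds match under a restriction on the distance between connections, which holds automatically when $\omega^2=O(\log d)$. In particular, at $\gamma_l^2=\Theta(\log d)$, plain networks of every constant depth are learnable in polynomial time. Skip connections extend this to polynomial depth, although the network is then chaotic and random feature models need $\exp(\Omega(d))$ features.

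## 1. Introduction

Much of the theory of feature learning concerns targets with one hidden layer. There, a large gradient step [2] or a few moments of the data [3, 4] reveal the hidden weights. Far less is known about dense targets with many layers. For random networks, the known algorithm for constant depth approximates the target by a polynomial and does not find its features [5]. The known lower bounds grow exponentially with the depth, with no learning algorithm to match them [6, 7].

Periodic activations give this question a natural parameter, the frequency. Hwang, Kim and Yang [1] observed that a periodic feature is useful only if its magnitude is learnt together with its direction. They proved that one gradient step achieves both for $\sin(\langle u,x\rangle)$ with $\|u\|\le2$, using a learning rate of at least $e^{\|u\|^2/2}$. They left targets with several features open, and conjectured that random features have exponential cost. They also asked how deep periodic architectures learn high frequencies.

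We study the architecture that motivated their work, the multilayer sine network of Sitzmann et al. [8], with random weights and optional skip connections to the output. Our results describe its complexity by one rule:

> Squared frequencies add along the depth, and the sum restarts at every connection to the output. The cost of learning is the exponential of the largest sum.

We prove the upper bound by recovering every parameter (Theorem 1), and the lower bound for all statistical query algorithms (Theorem 2). We also prove an $\exp(\Omega(d))$ lower bound for random features on targets that our algorithm learns in polynomial time (Theorem 3).

Two effects make recovery possible. First, the factor $e^{-\gamma_l^2/2}$ that weakens the signal of a layer also separates that layer from the later ones. In low-order moments, the whole remainder of the network acts as a linear readout of the first layer not yet learnt. Second, layer $l$ multiplies perturbations by $\gamma_l$, so the early layers must eventually be known to exponential accuracy. We show that gradient descent on all learnt layers supplies this accuracy. After rescaling, its local condition number is polynomial at every depth.

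## 2. Setup

**Target.** Let $x\sim\mathcal N(0,I_d)$ and $h^0=x/\sqrt2$. For $l=1,\dots,L$, define
$$\theta^l=W^lh^{l-1}+b^l,\qquad h^l=\sin\theta^l\in\mathbb R^d .$$
The entries of $W^l$ are $\mathcal N(0,2\gamma_l^2/d)$, those of $b^l$ are uniform on $[0,2\pi)$, and all are independent. We call $(W^l,b^l)$ *layer $l$*. For a set $\mathcal R\subseteq\{1,\dots,L\}$ containing $L$, the target and the labels are
$$f^*(x)=\sum_{l\in\mathcal R}\langle a^l,h^l(x)\rangle,\qquad y=f^*(x)+\xi .$$
The readouts are arbitrary fixed vectors with $d^{-2}\le|a^l_j|\le1$. The noise $\xi$ is independent, with mean zero and variance at most one. The choice $\mathcal R=\{L\}$ gives the plain multilayer network. The learner knows $\mathcal R$ and the $\gamma_l$.

Throughout, $C_0$ is a large absolute constant, $d$ is large enough, and
$$L\le d^{1/8},\qquad C_0\log d\le\gamma_l^2\le d^{1/20}. \tag{1}$$
Cutting $1,\dots,L$ after each element of $\mathcal R$ divides the layers into *blocks*. We write $s$ for the largest length of a block, and set
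$$\omega^2=\max_{\text{blocks }B}\ \sum_{l\in B}\gamma_l^2,\qquad \Gamma=\max_l\gamma_l,\qquad \pi_{l,n}=\prod_{i=l+1}^n\gamma_i .$$

The target does not change if we permute the neurons of a layer. It also does not change if we replace a neuron $(w,b)$ by $(-w,-b)$ or $(w,b\pm\pi)$ and negate its outgoing weights. We call any composition of these operations a *relabelling*.

**Model.** For $n\in\mathcal R\cup\{0\}$, the model of depth $n$ is
$$f_n(x;\Theta)=a^0+\sum_{l\in\mathcal R,\,l\le n}\langle a^l,h^l(x;\Theta)\rangle,$$
where $\Theta$ consists of the first $n$ layers, their readouts and a scalar $a^0$.

**Test functions.** Let $t$ be the sine of a uniform angle, and let $\mathrm T_k$ be the Chebyshev polynomials. Put $\sigma_0=1$ and
$$\sigma_m=2\sum_{k=1}^d\mathbb E[\mathrm T_k^{(m)}(t)]\,\mathrm T_k,\qquad 1\le m\le4 .$$
When the argument is $h^0$, we use the Hermite polynomials $\sigma_m(t)=2^{m/2}\mathrm{He}_m(\sqrt2t)$ instead. For a tuple $I$ of at most four indices in which $i$ occurs $m_i$ times, let $S_I(h)=\prod_i\sigma_{m_i}(h_i)$.

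---

**Algorithm 1** Layerwise recovery with learning rate $\eta$, step count $T$ and batch size $N$. Each $\hat{\mathbb E}$ is an average over a fresh batch.

Set $n=0$ and $a^0=\hat{\mathbb E}[y]$. For $l=1,\dots,L$:

1. For $p=2,3,4$, form the matrix $(\hat H_p)_{ii'}=\hat{\mathbb E}[(y-f_n(x;\Theta))\,S_I(h^{l-1}(x;\Theta))]$, where $I=(i,i',1,\dots,1)$ has length $p$.
2. Compute the eigenpairs $(\kappa_j,v_j)$ of $-\hat H_4\hat H_2^{-1}$. Set the rows and biases of layer $l$ to
$$w_j=\sqrt{\kappa_j}\,\frac{v_j}{v_{j1}},\qquad b_j=\operatorname{arccot}\frac{\langle w_j,\hat H_3\hat H_2^{-1}w_j\rangle}{w_{j1}\|w_j\|^2}\in(0,\pi).$$
3. If $l\in\mathcal R$, set $a^l=2\hat{\mathbb E}[(y-f_n(x;\Theta))\,h^l(x;\Theta)]$ and then $n=l$. In this case, also take $T$ gradient steps on $\frac12\hat{\mathbb E}(y-f_n(x;\Theta))^2$ in all parameters. Use learning rate $\eta/\pi_{m,n}^2$ for layer $m$, and $\eta$ for the readouts and $a^0$.

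---

We count operations on real numbers. Elementary functions have unit cost, and an eigendecomposition has cost $d^{O(1)}$.

## 3. Theoretical Results

Below, $C$ denotes an absolute constant. It does not depend on $L$, $\mathcal R$ or the $\gamma_l$.

**Theorem 1 (Recovery of all features)** *Suppose that $\Gamma^s\le d$, and let $\epsilon\in(0,1)$. For suitable $\eta,T,N$, Algorithm 1 uses at most*
$$d^{C}\big(e^{\omega^2}+\epsilon^{-2}\big)\log^2(2/\epsilon)$$
*samples and operations, and the following holds with probability at least $1-1/d$ over the target and the samples. The output satisfies $\|f_L(\cdot;\Theta)-f^*\|_{L^2}\le\epsilon$. After a relabelling, every readout is within Euclidean distance $\epsilon$ of the true one, and layer $l$ is within Euclidean distance $\epsilon/\pi_{l,L}$ of the true one.*

A statistical query (SQ) algorithm [9] adaptively chooses functions $\Phi(x,y)\in[-1,1]$. For each it receives $\mathbb E\,\Phi(x,y)$ up to an error $\tau$. The quantity $\tau^{-2}$ plays the role of the sample size.

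**Theorem 2 (Matching lower bound)** *Let $\xi\sim\mathcal N(0,1)$, and let $l$ be the first layer of a block attaining $\omega^2$. Consider an SQ algorithm that is given all parameters except layer $l$, and makes $q\ge1$ queries of tolerance $\tau$ with*
$$q/\tau^2\le e^{\omega^2}(3\Gamma)^{-2s}d^{-C}.$$
*There is a valid oracle for which, with probability at least $1-1/d$, its output $\hat f$ satisfies*
$$\|\hat f-f^*\|_{L^2}^2\ge\Big(\frac12-\frac1d\Big)\sum_{m\in\mathcal R,\,m\ge l}\|a^m\|^2 .$$

The expected value of $\|f^*\|_{L^2}^2$ is $\frac12\sum_{m\in\mathcal R}\|a^m\|^2$. So such an algorithm learns essentially nothing from the hardest block onwards.

When $\Gamma^s\le d$, we have $(3\Gamma)^{2s}\le d^4$, and the two theorems agree up to a fixed power of $d$. They also concern the same kind of access to the data, since Algorithm 1 only uses averages.

For example, take $\gamma_l^2=K\log d$ with a constant $K\ge C_0$. A plain network of constant depth $L$ has cost $d^{KL\pm O(1)}$, where the $O(1)$ is independent of $K$ and $L$. If every layer is connected to the output, the cost is $d^{K\pm O(1)}$ at all depths up to $d^{1/8}$.

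**Corollary 4 (Dichotomy)** *Consider a sequence of architectures satisfying (1), with standard Gaussian noise. If $\omega^2=O(\log d)$, the target is learnable in time polynomial in $d$ and $1/\epsilon$. If $\omega^2/\log d\to\infty$, every SQ algorithm with polynomial $q$ and $1/\tau$ suffers the error in Theorem 2.*

**Proof** We have $\Gamma\le\omega$ and $s\le\omega^2/(C_0\log d)$. In the first case this gives $\Gamma^s\le d$. In the second it gives $(3\Gamma)^{2s}\le d^s\le e^{\omega^2/C_0}$. ∎

The last result shows that the features have to be learnt.

**Theorem 3 (Fixed features)** *Let $l_0\ge2$. Let $V\subset L^2(\mathcal N(0,I_d))$ be a subspace that is independent of the target, with $\dim V\le\exp(\frac18\min\{d,(\log d)^{l_0-1}\})$. Then*
$$\mathbb E\min_{g\in V}\|g-f^*\|_{L^2}^2\ge\Big(\frac12-Cd^{-1/8}\Big)\sum_{m\in\mathcal R,\,m\ge l_0}\|a^m\|^2 .$$

This covers random feature networks of width $\dim V$, and kernel methods with $\dim V$ samples. Take $L=\lfloor d^{1/8}\rfloor$ and $\gamma_l^2=C_0\log d$, and read out all layers with vectors of equal norm. Then $e^{d/8}$ fixed features explain a vanishing fraction of the target, while Algorithm 1 learns it in polynomial time. This is a separation of the exponential size conjectured in [1], for deep targets in place of a single sinusoid.

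The three theorems are proved in Appendices A, B and C.

## 4. Related Works and Future Works

A single sinusoid of large frequency is hard for gradient methods [10, 11], and with noise it is hard under lattice assumptions [12]. Our results extend the scale $e^{\|u\|^2}$ of that problem to compositions of wide layers.

For random deep networks, Daniely, Srebro and Vardi [5] gave an approximation scheme at constant depth. It allows general Lipschitz activations and input distributions, at the Xavier scale. Its exponent grows with $1/\epsilon$, and it does not recover weights. Das et al. [6] and Agarwal, Awasthi and Kale [7] proved SQ lower bounds that are exponential in the depth. Like them, we track the distance between two inputs through the layers, as in the mean-field analysis of Poole et al. [13]. To our knowledge, no published result determines the exponent of the cost for dense deep targets, or recovers a dense chaotic network of polynomial depth from independent samples with scalar labels.

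Several parts of our algorithm are known ideas. Score-function moments and their decomposition come from Janzamin, Sedghi and Anandkumar [3]. Zhong et al. [4] followed a moment method by gradient descent. Step 2 is simultaneous diagonalisation [14]. Goel and Panigrahy [15] recover the lowest layer of a deep network by assuming high activation thresholds, which play a role similar to that of our high frequencies. That training later layers corrects earlier ones is the backward feature correction of Allen-Zhu and Li [16], who studied quadratic networks with rapidly decreasing readouts. Other guarantees at growing depth use labels for the intermediate concepts [17], or Boolean targets with hierarchical Fourier spectra [18, 19].

Our results have three main limitations. The condition $\gamma_l^2\ge C_0\log d$ excludes the constant scale used for hidden layers in [8]. Each layer is initialised by an eigendecomposition, so we have not shown that gradient descent alone attains the optimal cost. Finally, the polynomial factors are large, and we have not optimised them. Removing the first two limitations, and treating other periodic activations, are natural next steps.

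## Appendix A. Proof of Theorem 1

We first give the idea. Regard the part of the target from layer $l$ onwards as a function of the phases $\theta^l$, and expand it in a Fourier series. Against a function of the earlier layers, frequency $k\in\mathbb Z^d$ is damped by $e^{-\gamma_l^2\|k\|^2/2}$. Apart from the constant, only the frequencies with $\|k\|=1$ matter, and they form a shallow sine network. Step 2 reads off the neurons of that network. Its signal is very small, so each error must be bounded relative to it. This includes the errors caused by the estimates of the earlier layers.

**Conventions.** We write $A\lesssim B$ for $A\le d^CB$, where $C$ is an absolute constant *that does not depend on $C_0$*. The constant $C_0$ is chosen last. Let $l^+$ be the last layer of the block containing $l$, and put
$$\lambda_l=e^{-\gamma_l^2/2},\quad \beta_l=3\Gamma\lambda_l,\quad \Lambda_l=\prod_{m=l}^{l^+}\lambda_m,\quad \delta=d^{-C_0/2},\quad \zeta=e^{-d^{1/4}} .$$
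Then $\lambda_l\le\delta$ and $\min_l\Lambda_l=e^{-\omega^2/2}$. Since $\omega^2\le d^{7/40}$, we have $\sqrt\zeta\le e^{-\omega^2}\le\delta\Lambda_l$. We use this to absorb terms containing $\zeta$.

The symbol $\mathbb E_x$ averages over the input, and $\mathbb E$ also averages over the target. We write $Z=O_2(B)$ if $(\mathbb EZ^2)^{1/2}\lesssim B$. A statement holds *with high probability* (w.h.p.) if, for each fixed $A$, it has probability at least $1-d^{-A}$, with hidden exponents depending on $A$. By Markov's inequality, $Z=O_2(B)$ implies $|Z|\lesssim B$ w.h.p. We take union bounds over $d^{O(1)}$ events without comment.

### A.1. Attenuation by one layer

Let $\mu$ be the uniform measure on the torus $\mathbb T^d$. For $z\in(0,1]$, let $\mu_z$ be the law of $(\theta,\theta+g)$, where $\theta\sim\mu$ and $g\sim\mathcal N(0,2\log(1/z)I_d)$ are independent. For a real function $Q$ on $\mathbb T^d$,
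$$\mathbb E_{\mu_z}[Q(\theta)Q(\theta')]=\sum_{k\in\mathbb Z^d}z^{\|k\|^2}|\hat Q(k)|^2. \tag{2}$$
Define a seminorm by
$$[Q]^2=\sum_{k\ne0}\Gamma^{-2\|k\|^2}|\hat Q(k)|^2 .$$
We say that $Q$ has *order $j$*, for $j\in\{1,2\}$, if $\hat Q(k)=0$ whenever $\|k\|^2<j$.

For a pair of vectors $(h,h')$, put $D=\|h-h'\|^2/d$. Given this pair, $(W^lh+b^l,W^lh'+b^l)$ has law $\mu_z$ modulo $2\pi$, with $z=e^{-\gamma_l^2D}$. We call a random pair *separated* if $P(D<1-2\Gamma^{-2})\le\zeta^2$.

**Lemma 5 (Separation)** *The pair $(\sin\theta,\sin\theta')$ under $\mu_z$ with $z\le\Gamma^{-2}$ is separated. So is $(h^l(x),h^l(x'))$ for $0\le l\le L$, where $x,x'$ are independent inputs and the target is random.*

**Proof** Under $\mu_z$, $D$ is an average of $d$ independent variables in $[0,4]$ with mean $1-z$. Hoeffding's inequality bounds the failure probability by $e^{-d/(8\Gamma^4)}$. For $l=0$, $dD$ is chi-squared with $d$ degrees of freedom, and the same bound holds. If $D\ge1-2\Gamma^{-2}$ at layer $l-1$, the phases of layer $l$ have law $\mu_z$ with $z\le e^2\lambda_l^2\le\Gamma^{-2}$. The total failure probability is therefore at most $(L+1)e^{-d^{0.9}/8}\le\zeta^2$. ∎

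**Lemma 6 (Attenuation)** *Let $(h,h')$ be separated and let $U$ be a real random variable, with $(h,h',U)$ independent of layer $l$. For a fixed bounded $Q$ of order $j$,*
$$\big|\mathbb E[U\,Q(W^lh+b^l)\,Q(W^lh'+b^l)]\big|\le(\mathbb EU^2)^{1/2}\big(\beta_l^{2j}[Q]^2+\zeta\|Q\|_\infty^2\big).$$

**Proof** By (2), the expectation equals $\sum_k|\hat Q(k)|^2\,\mathbb E[Ue^{-\gamma_l^2\|k\|^2D}]$. If $D\ge1-2\Gamma^{-2}$ and $\|k\|^2\ge j$, the exponential is at most $(e\lambda_l)^{2\|k\|^2}\le\beta_l^{2j}\Gamma^{-2\|k\|^2}$. On the remaining event, use the Cauchy–Schwarz inequality and Parseval's identity. ∎

For a function $Q$ of the phases of layer $l\ge2$, write $Q^\downarrow(\theta)=Q(W^l\sin\theta+b^l)$. This is the same function expressed in the phases of layer $l-1$.

**Corollary 7** *Let $Q$ have order $j$, depend only on the layers after $l$, and satisfy $|Q|\le B$. Put $\mathcal E=\beta_l^{2j}\,\mathbb E([Q]^2)+\zeta B^2$.*

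*(a) If $\psi(x)$ depends only on the layers before $l$, then $\mathbb E\big(\mathbb E_x[Q(\theta^l)\psi]\big)^2\le(\mathbb E\psi^4)^{1/2}\mathcal E$.*

*(b) If $l\ge2$ and $P$ is a fixed function on $\mathbb T^d$, then $\mathbb E\big(\mu(PQ^\downarrow)^2+[PQ^\downarrow]^2\big)\le\|P\|_\infty^2\mathcal E$.*

**Proof** Condition on $Q$ and apply Lemmas 5 and 6. For (a), take two independent inputs and $U=\psi(x)\psi(x')$. For (b), use (2) with $z=\Gamma^{-2}$, and take $U=P(\theta)P(\theta')$. ∎

Suppose that a function $F$ of $\theta^m$ depends only on the layers after $m$, and takes values in an interval of length $B$. Let $F_l$ be the same function expressed in $\theta^l$, for $l\le m$. The seminorm ignores constants, so we can centre and apply (b) with $P=1$ at each layer. Since $\beta_i^2\le1/2$, this gives
$$\mathbb E([F_l]^2)\le B^2\Big(\prod_{i=l+1}^m\beta_i^2+2\zeta\Big). \tag{3}$$

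Let $G_l$ be $\sum_{m\in\mathcal R,\,m\ge l}\langle a^m,h^m\rangle$, expressed as a function of $\theta^l$. It depends only on the layers after $l$, and $|G_l|\le dL$. Apply (3) to each summand. As $(3\Gamma)^s\le d^2$,
$$[G_l]=O_2(\Lambda_l/\lambda_l). \tag{4}$$
The function $G_l$ is invariant under each reflection $\theta_i\mapsto\pi-\theta_i$, so it is orthogonal to each $\cos\theta_i$. We can therefore write
$$G_l(\theta)=g_l+\langle c^l,\sin\theta\rangle+G_l^{\ge2}(\theta),$$
where $g_l$ is a constant and $G_l^{\ge2}$ has order two. Here $|G_l^{\ge2}|\lesssim1$ and $[G_l^{\ge2}]\le[G_l]$. For any function $Q$, the vector of coefficients of the $\sin\theta_i$ has norm at most $\sqrt2\,\Gamma[Q]$.

### A.2. Size of the signal

The *reference law* for the input of layer $l$ is $\mathcal N(0,I_d/2)$ if $l=1$, and the law of $\sin\theta$ under $\mu$ otherwise. Write $\mathbb E_{\rm ref}$ for its expectation, and let $\varphi(w)=\mathbb E_{\rm ref}\,e^{\mathrm i\langle w,h\rangle}$. In the two cases, $\varphi(w)$ equals $e^{-\|w\|^2/4}$ and $\prod_iJ_0(w_i)$, where $J_m$ denotes the Bessel functions.

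**Lemma 8 (Typical weights)** *W.h.p., each layer $(W,b)=(W^l,b^l)$, with rows $w_j$, has the following properties.*

*(i) $\|W\|\le4\gamma_l$ and $|w_{ji}|\le d^{-0.45}$. Every row and column has squared norm $2\gamma_l^2(1\pm d^{-1/3})$.*

*(ii) The numbers $\sigma_{\min}(W)$, $|w_{ji}|$, $|\sin b_j|$, $|\cos b_j|$, and $|w_{ji}^2-w_{j'i}^2|$ for $j\ne j'$, are all $\gtrsim1$.*

*(iii) $\varphi(w_j)=\lambda_l(1+O(d^{-1/4}))$. For $l\ge2$, the matrix $M^l_{ji}=2\mathbb E_{\rm ref}[h_i\sin\langle w_j,h\rangle]$ satisfies $|M^l_{ji}|\ge\lambda_l|w_{ji}|/2$ and $\|M^l-\lambda_lW\|\le\lambda_l$.*

**Proof** Part (i) consists of standard Gaussian tail bounds. For (ii), a standard Gaussian $d\times d$ matrix satisfies $P(\sigma_{\min}\le t/\sqrt d)=O(t)$ [20]. The other bounds hold because $w_{ji}$, $w_{ji}\pm w_{j'i}$ and $b_j$ have densities at most $\sqrt d$.

For (iii), use $\log J_0(t)=-t^2/4+O(t^4)$, together with $\sum_iw_{ji}^4\le d^{-0.8}$ and $\gamma_l^2d^{-1/3}\le d^{-1/4}$. Also,
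$$M^l_{ji}=\varphi(w_j)\frac{2J_1(w_{ji})}{J_0(w_{ji})}=\varphi(w_j)\big(w_{ji}+O(|w_{ji}|^3)\big).$$
Hence $\|M^l-\lambda_lW\|=\lambda_l\,O(d^{-1/4}\gamma_l+d^{-0.35})$. ∎

We use one more concentration bound, where $\circ$ is the entrywise product. If $v$ is fixed and $\theta\sim\mu$ is independent of $W^l$, Bernstein's inequality gives
$$\|\cos\theta\circ(W^l)^\top v\|^2=(1\pm d^{-1/3})\gamma_l^2\|v\|^2 \tag{5}$$
except with probability $2e^{-cd^{1/3}}$, for an absolute $c>0$.

**Lemma 9 (Every neuron is visible)** *W.h.p., $\Lambda_l/\lambda_l\lesssim|c^l_i|\lesssim\Lambda_l/\lambda_l$ for all $l$ and $i$.*

**Proof** The upper bound follows from (4). If $l\in\mathcal R$, then $\Lambda_l/\lambda_l=1$. In this case $c^l-a^l$ is zero when $l=L$, and otherwise consists of the sine coefficients of $(G_{l+1}-g_{l+1})^\downarrow$. It is $O_2(\delta)$ by Corollary 7(b). Thus $|c_i^l|\ge d^{-2}/2$ w.h.p.

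If $l\notin\mathcal R$, then $G_l=G_{l+1}^\downarrow$ and $\Lambda_l/\lambda_l=\Lambda_{l+1}$. For every $m$, put $v^m=\cos b^m\circ c^m$. Take the sine coefficients of $G_{l+1}^\downarrow$, and bound the contribution of $G_{l+1}^{\ge2}$ by Corollary 7(b) and (4). W.h.p.,
$$\big\|c^l-(M^{l+1})^\top v^{l+1}\big\|\lesssim\delta\Lambda_{l+1}. \tag{6}$$
The vector $v^{l+1}$ is independent of $(W^{l+1},b^l)$. By (5), (6) and Lemma 8(iii), the numbers $u_l=\|v^l\|\lambda_l/\Lambda_l$ satisfy
$$u_l\ge(\gamma_{l+1}/2-1)\,u_{l+1}-d^C\delta\ge2u_{l+1}-d^C\delta .$$
At the end of a block, $u_l\gtrsim1$ by the first paragraph and Lemma 8(ii). For large $C_0$, it follows that $u_l\ge u_{l+1}$ throughout the block. So $u_l\gtrsim1$ for all $l$, with one exponent.

To bound a single coordinate, let $j$ maximise $|c_j^{l+1}|$. This index does not depend on $b^{l+1}$. Condition on everything except $b_j^{l+1}$. The $i$-th coordinate of $(M^{l+1})^\top v^{l+1}$ then has the form $A\cos b_j^{l+1}+B$, where w.h.p.
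$$|A|=|M^{l+1}_{ji}c_j^{l+1}|\ge|M_{ji}^{l+1}|\,\|v^{l+1}\|/\sqrt d\gtrsim\Lambda_{l+1}.$$
For uniform $b$, we have $P(|A\cos b+B|\le t|A|)=O(\sqrt t)$. So this coordinate is $\gtrsim\Lambda_{l+1}$ w.h.p., and (6) completes the proof. ∎

### A.3. Perturbations of the learnt layers

For $n\in\mathcal R\cup\{0\}$, let $\Theta_n^*$ consist of the true parameters up to layer $n$, with $a^0$ chosen so that
$$r_n=f^*-f_n(\cdot;\Theta_n^*)$$
has mean zero. Thus $r_L=0$. For a perturbation $\Delta$ of the parameters, define
$$\|\Delta\|_n^2=\sum_{l\le n}\pi_{l,n}^2\big(\|\Delta W^l\|_F^2+\|\Delta b^l\|^2\big),\qquad \|\Delta\|_{n,*}^2=\|\Delta\|_n^2+(\Delta a^0)^2+\sum_{l\in\mathcal R,\,l\le n}\|\Delta a^l\|^2 .$$
The first expression makes sense for every $n\le L$, and $\pi_{l,n}\|\Delta\|_l\le\|\Delta\|_n$ for $l\le n$. Derivatives of $h^n$ and $f_n$ are taken in the *scaled coordinates* in which these norms are Euclidean. There are at most $d^3$ coordinates. In them, step 3 is ordinary gradient descent with learning rate $\eta$.

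Let $\mathsf J_{m,l}=\partial\theta^m/\partial\theta^l$ at the true parameters. Let $X_n$ be the set of inputs for which
$$\|h^0\|\le2\sqrt d,\qquad \|W^l\|\le d,\qquad \|\mathsf J_{m,l}\|\le d\,\pi_{l,m}\qquad(1\le l\le m\le n).$$
This set depends only on the first $n$ layers, and it contains $X_L$.

**Lemma 10 (Regularity)**

*(a) For $x\in X_n$ and $n\ge1$, the functions $h^n$ and $S_I(h^n)$, and $f_n$ when $n\in\mathcal R$, are holomorphic and of size $\lesssim1$ on the complex ball of radius $d^{-5}$ about the true parameters, in scaled coordinates.*

*(b) W.h.p., $P_x(x\notin X_L)\le\zeta$. Moreover, these functions and their first two derivatives have $L^8$ norm $\lesssim1$ in $x$, uniformly on the real ball of radius $d^{-6}$.*

*(c) Each first derivative $\psi$ of an entry of $h^n$ at the true parameters satisfies $\mathbb E\psi^8\lesssim1$.*

**Proof** (a) Let $\|\Delta\|_n\le t\le d^{-5}$, and let $u^l$ be the resulting change in $\theta^l$. We show by induction that $\|u^l\|\le d^2t/\pi_{l,n}$. Write
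$$u^1=E^1,\qquad u^l=W^l(\cos\theta^{l-1}\circ u^{l-1})+E^l .$$
While $\|u^{l-1}\|\le1$, the perturbed $h^{l-1}$ has norm at most $2\sqrt d$, and the Taylor remainder of the sine has norm at most $\|u^{l-1}\|^2$. Hence
$$\|E^l\|\le3\sqrt d\,t/\pi_{l,n}+d\|u^{l-1}\|^2\le4\sqrt d\,t/\pi_{l,n}.$$
Since $u^m=\sum_{l\le m}\mathsf J_{m,l}E^l$, we get $\|u^m\|\le4Ld^{3/2}t/\pi_{m,n}$, which closes the induction.

In particular, the phases have imaginary parts at most $d^{-3}$. Therefore $|\mathrm T_k(\sin\theta_i)|=|\cos k(\pi/2-\theta_i)|\le2$ for $k\le d$. The coefficients of $\sigma_m$ are at most $2d^8$ in modulus, by Markov's inequality for derivatives of polynomials. This proves (a).

(b), (c) For fixed $x$, the uniform biases make $\theta^1,\dots,\theta^L$ modulo $2\pi$ independent, uniform, and independent of all weight matrices. Apply (5) successively to the factors of $\mathsf J_{m,l}^\top$ acting on a basis vector. Except with probability $d^{O(1)}e^{-cd^{1/3}}$, every row of every $\mathsf J_{m,l}$ has norm at most $2\pi_{l,m}$. So $P(x\notin X_L)\le\zeta^2$ jointly over the input and the target, and Markov's inequality gives the first claim of (b).

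On $X_L$, Cauchy's estimates and (a) bound the derivatives. Off $X_L$, when all $\|W^l\|\le d$, the chain rule bounds them by $d^{O(L)}(1+\|x\|)^2$. By Cauchy–Schwarz, this region contributes at most $d^{O(L)}\zeta^{1/16}\le1$ to the $L^8$ norm. For (c), argue in the same way with the bound $(\sqrt d+\|x\|)\prod_l(1+\|W^l\|)$, whose sixteenth moment is $d^{O(L)}$. ∎

Let $\mathcal A_l$ be the family consisting of the constant $1$, the entries of $h^0,\dots,h^l$, and the first derivatives at the true parameters of the entries of $h^1,\dots,h^l$. Each $h^m$ is differentiated in its own scaled coordinates. The family has $d^{O(1)}$ members. Each depends only on the first $l$ layers and has eighth moment $\lesssim1$. Call a function *$l$-simple* if it is a linear combination of members of $\mathcal A_l$ with coefficients $\lesssim1$.

Let $P$ be a product of two functions from the list $1$, $\sin\theta_i$, $\cos\theta_i$, $S_I(\sin\theta)$. Corollary 7(a), applied to $P-\mu(P)$, shows that w.h.p.
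$$\big|\mathbb E_x[P(\theta^l)\psi\psi']-\mu(P)\,\mathbb E_x[\psi\psi']\big|\lesssim\delta \tag{7}$$
for all $l$, all such $P$, and all $\psi,\psi'\in\mathcal A_{l-1}$. By linearity, (7) then holds for all $(l-1)$-simple $\psi,\psi'$, even if their coefficients depend on the whole target.

A dot denotes the derivative at the true parameters in a direction $\Delta$. We have $\dot h^0=0$ and
$$\dot\theta^l=\Delta W^lh^{l-1}+\Delta b^l+W^l\dot h^{l-1},\qquad \dot h^l=\cos\theta^l\circ\dot\theta^l .$$
If $\|\Delta\|_l\le1$, the entries of $\dot\theta^l$ are therefore $(l-1)$-simple.

**Lemma 11 (Conditioning)** *W.h.p., $\mathbb E_x\dot f_n^2\ge d^{-5}\|\Delta\|_{n,*}^2$ for all $n\in\mathcal R$ and all $\Delta$.*

**Proof** Put $q_l=\mathbb E_x\|\dot\theta^l\|^2$. For $l\ge2$, expand the square and apply (7) at layer $l-1$. The functions $1,\sin\theta_i,\cos\theta_i$ are orthogonal under $\mu$. So, up to an error $\lesssim\delta\|\Delta\|_l^2$,
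$$q_l=\tfrac12\|\Delta W^l\|_F^2+\|\Delta b^l\|^2+\tfrac12\sum_i\|W^l_{\cdot i}\|^2\,\mathbb E_x(\dot\theta_i^{l-1})^2 .$$
For $l=1$, this holds exactly without the last sum. By Lemma 8(i), the last term is at least $(1-d^{-1/3})\gamma_l^2q_{l-1}$. Iterating, and using $\pi_{l,n}\|\Delta\|_l\le\|\Delta\|_n$, we obtain
$$q_n\ge\big(\tfrac12(1-d^{-1/3})^L-Ld^C\delta\big)\|\Delta\|_n^2\ge\tfrac14\|\Delta\|_n^2 .$$

Now take $\|\Delta\|_{n,*}=1$, and write
$$\dot f_n=\Delta a^0+\sum_{l\in\mathcal R,\,l\le n}U_l,\qquad U_l=\langle\Delta a^l,\sin\theta^l\rangle+\langle a^l,\cos\theta^l\circ\dot\theta^l\rangle. \tag{8}$$
Each $U_l$ is $l$-simple. Applying (7) at the later of the two layers shows that every cross term in $\mathbb E_x\dot f_n^2$ is $\lesssim\delta$. Again by (7), up to an error $\lesssim\delta$,
$$\mathbb E_xU_l^2=\tfrac12\|\Delta a^l\|^2+\tfrac12\sum_i(a_i^l)^2\,\mathbb E_x(\dot\theta^l_i)^2 .$$
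For $l=n$, the last term is at least $d^{-4}q_n/2$. Hence $\mathbb E_x\dot f_n^2\ge d^{-4}/8-d^C\delta\ge d^{-5}$. ∎

### A.4. The moments

**Lemma 12 (Test functions act as derivatives)** *Let $I=(i_1,\dots,i_p)$ with $2\le p\le4$, and let $\|w\|_\infty\le1$. Then*
$$\mathbb E_{\rm ref}[S_I(h)\sin(\langle w,h\rangle+b)]=\varphi(w)\sin(b+p\pi/2)\,w_{i_1}\cdots w_{i_p}+O(e^{-d}).$$
*Also, $\mathbb E_{\rm ref}S_I=0$, and $S_I(\sin\theta)$ is orthogonal under $\mu$ to every $\sin\theta_i$ and $\cos\theta_i$. Each $\sigma_m$ has the parity of $m$.*

**Proof** In the Gaussian case, integration by parts gives $\mathbb E[\sigma_mg]=\mathbb Eg^{(m)}$. In the other case, orthogonality of the Chebyshev polynomials gives the same identity for every polynomial $g$ of degree at most $d$. On $[-1,1]$, the degree-$d$ Taylor polynomial of $e^{\mathrm iwt}$ approximates it and its first four derivatives to within $1/(d-3)!$. Thus $\mathbb E[\sigma_m(t)e^{\mathrm iwt}]=(\mathrm iw)^mJ_0(w)+O(e^{-d})$, with no error when $m=0$. Multiplying over the coordinates proves the formula.

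Derivatives of order $p\ge2$ annihilate affine functions, which gives orthogonality to $1$ and $\sin\theta_i$. The reflection $\theta_i\mapsto\pi-\theta_i$ gives orthogonality to $\cos\theta_i$. Finally, $\mathbb E\,\mathrm T_k^{(m)}=0$ unless $k\equiv m \pmod 2$. ∎

For layer $l$, with rows $w_j$ and biases $b_j$, define
$$\alpha_j=c_j^l\varphi(w_j),\qquad H_I^l=\sum_j\alpha_j\sin(b_j+p\pi/2)\,w_{ji_1}\cdots w_{ji_p}.$$
By Lemmas 8 and 9, w.h.p. $\Lambda_l\lesssim|\alpha_j|\lesssim\Lambda_l$. The next lemma shows that the unlearnt part of the target has these moments. Its error is quadratic in the error of the earlier layers, which prevents losses from compounding along a block. Put $\varrho=d^{-11}$.

**Lemma 13 (Moments of the unlearnt part)** *W.h.p., the following hold for every $n\in\mathcal R\cup\{0\}$ with $n<L$, every $l$ in the block following $n$, and all real perturbations $\Delta$ of the true parameters $\Theta^*$.*

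*(a) If $\|\Delta\|_{l-1}\le\varrho$ and $2\le|I|\le4$, then*
$$\big|\mathbb E_x[r_nS_I(h^{l-1}(x;\Theta^*+\Delta))]-H^l_I\big|\lesssim\Lambda_l\big(\delta+\|\Delta\|_{l-1}^2\big).$$

*(b) If $n\ge1$ and $\|\Delta\|_{n,*}\le\varrho$, then $\|\mathbb E_x[r_n\nabla f_n(x;\Theta_n^*+\Delta)]\|\lesssim\Lambda_{n+1}$.*

**Proof** Put $Q=G_l-g_l$. No readout lies strictly between $n$ and $l$, so $r_n=Q(\theta^l)-\mathbb E_xQ(\theta^l)$. If $|\psi|\le1$ and $\psi$ depends only on the layers before $l$, Corollary 7(a) and (4) give
$$\mathbb E_xQ(\theta^l)=O_2(\Lambda_l),\qquad \mathbb E_x[r_n\psi]=O_2(\Lambda_l). \tag{9}$$

For $l=1$ there is no perturbation. Lemma 12 evaluates the contribution of $\langle c^1,\sin\theta^1\rangle$, and constants contribute zero. By Corollary 7(a), $G_1^{\ge2}$ contributes $O_2(\delta\Lambda_1)$. This proves (a) for $l=1$. From now on, let $l\ge2$.

*Value and first derivative at $\Delta=0$.* Let $P$ be $S_I(\sin\theta)$ or one of its derivatives $P_i=\partial_{\theta_i}S_I(\sin\theta)$, and let $\psi\in\mathcal A_{l-2}$. Then $|P|\lesssim1$ and $\mu(P)=0$. By Corollary 7(b), $[PQ^\downarrow]=O_2(\Lambda_l)$. Apply Corollary 7(a) at layer $l-1$, first to $PQ^\downarrow-\mu(PQ^\downarrow)$ and then to $P$:
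$$\mathbb E_x[Q(\theta^l)P(\theta^{l-1})\psi]=\mu(PQ^\downarrow)\,\mathbb E_x\psi+O_2(\delta\Lambda_l),\qquad \mathbb E_x[P(\theta^{l-1})\psi]=O_2(\delta).$$
Together with (9), this shows that w.h.p.
$$\big|\mathbb E_x[r_nP(\theta^{l-1})\psi]-\mu(PQ^\downarrow)\,\mathbb E_x\psi\big|\lesssim\delta\Lambda_l. \tag{10}$$

Take $P=S_I(\sin\theta)$ and $\psi=1$. Lemma 12, and Corollary 7(b) applied to $G_l^{\ge2}$, give $\mu(PQ^\downarrow)=H_I^l+O_2(\delta\Lambda_l)$. This proves (a) at $\Delta=0$.

Next, $P_i$ is odd under $\theta_i\mapsto\pi-\theta_i$ and $Q^\downarrow$ is even, so $\mu(P_iQ^\downarrow)=0$. The derivative of $S_I(h^{l-1})$ in a unit direction is $\sum_iP_i(\theta^{l-1})\dot\theta_i^{l-1}$, and each $\dot\theta_i^{l-1}$ is $(l-2)$-simple. By (10), the gradient of the expectation in (a) at $\Delta=0$ has norm $\lesssim\delta\Lambda_l$.

*Higher terms.* Let $\Psi(x,\Delta)=S_I(h^{l-1}(x;\Theta^*+\Delta))\,\mathbf 1_{X_{l-1}}(x)$. Expand it in scaled coordinates as $\sum_\nu\psi_\nu(x)\Delta^\nu$, where $\nu$ ranges over multi-indices. The polydisc of radius $d^{-7}$ lies in the ball of Lemma 10(a). So $|\psi_\nu|\lesssim d^{7|\nu|}$, uniformly in $\nu$. Each $\psi_\nu$ depends only on the layers before $l$. By (9),
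$$Z=\sum_\nu\varrho^{|\nu|}\,\big|\mathbb E_x[r_n\psi_\nu]\big|\qquad\text{satisfies}\qquad \mathbb EZ\lesssim\Lambda_l(1-d^{-4})^{-d^3}\le2\Lambda_l .$$
Thus $Z\lesssim\Lambda_l$ w.h.p. For all $\|\Delta\|_{l-1}\le\varrho$ simultaneously, the terms of degree at least two in $\mathbb E_x[r_n\Psi]$ sum to at most $Z\|\Delta\|_{l-1}^2/\varrho^2$ in modulus. By Lemma 10(b), the indicator changes the expectation, and its gradient at zero, by $\lesssim\sqrt\zeta$. This proves (a).

For (b), take $l=n+1$ and repeat the last paragraph with a coordinate of $\nabla f_n$ in place of $S_I(h^{l-1})$. This coordinate does not involve $a^0$, so it depends only on the first $n$ layers. Cauchy's estimates bound it on the polydisc. The whole series is at most $Z\lesssim\Lambda_{n+1}$ in modulus. ∎

### A.5. Analysis of the algorithm

Fix a target satisfying all the statements above that hold w.h.p. This has probability at least $1-1/(2d)$.

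A relabelling acts on perturbations by signed permutations within each layer. By parity, it permutes the $S_I$ up to sign. It also preserves each function $c_j^l\varphi(w_j)\sin(\langle w_j,h\rangle+b_j)$, up to the signed permutation of the coordinates of $h$. Hence (7) and the conclusions of Lemmas 8, 9, 10(b), 11 and 13 hold for all relabellings of this target simultaneously.

Let $H_p$ be the matrix with entries $H^l_{(i,i',1,\dots,1)}$, where the tuple has length $p$.

**Lemma 14 (Reading off a layer)** *There is an absolute constant $C$ with the following property. If $\|\hat H_p-H_p\|\le\Lambda_lt$ for $p=2,3,4$ and $t\le d^{-C}$, then step 2 returns a relabelling of layer $l$ with Euclidean error $\lesssim t$.*

**Proof** Relabel the layer so that $w_{j1}>0$ and $b_j\in(0,\pi)$. With $W=W^l$,
$$H_2=-W^\top\operatorname{diag}(\alpha_j\sin b_j)W,\qquad H_3=-W^\top\operatorname{diag}(\alpha_jw_{j1}\cos b_j)W,\qquad H_4=W^\top\operatorname{diag}(\alpha_jw_{j1}^2\sin b_j)W .$$
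It follows that
$$-H_4H_2^{-1}=W^\top\operatorname{diag}(w_{j1}^2)\,W^{-\top},\qquad H_3H_2^{-1}=W^\top\operatorname{diag}(w_{j1}\cot b_j)\,W^{-\top}.$$
So step 2 is exact when $t=0$.

In general, $\|H_p\|\lesssim\Lambda_l$ and $\|H_2^{-1}\|\lesssim1/\Lambda_l$, so both products are perturbed by $\lesssim t$. In the basis $w_1,\dots,w_d$, which has condition number $\lesssim1$, the first product becomes $\operatorname{diag}(w_{j1}^2)+E$ with $\|E\|\lesssim t$.

The diagonal entries, and the gaps between them, are $\gtrsim1$. The Gershgorin discs are therefore disjoint and contain one eigenvalue $\kappa_j$ each. This eigenvalue is real because the matrix is real, and it is positive. If $v$ is a unit eigenvector for $\kappa_j$ in this basis, then $|\kappa_j-w_{i1}^2|\,|v_i|\le\|E\|$. Hence $|v_i|\lesssim t$ for $i\ne j$.

Thus $w_{j1}^2$ and the line spanned by $w_j$ are recovered with error $\lesssim t$. Since $w_{j1}\gtrsim1$, the remaining formulas of step 2 have local Lipschitz constants $\lesssim1$. ∎

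For a large absolute constant $C_1$, we choose
$$\tau=\delta\min\{e^{-\omega^2/2},\epsilon\},\qquad \eta=d^{-C_1},\qquad T=\lceil2d^5\eta^{-1}\log(1/\tau)\rceil,\qquad N=\lceil d^{C_1}T/\tau^2\rceil .$$
Call a batch *accurate* if its average is within Euclidean distance $\tau$ of its expectation given the past. Gradients are measured in scaled coordinates. Set $\Lambda_{L+1}=0$.

**Lemma 15 (Gradient descent corrects all layers)** *There is an absolute constant $C$ with the following property. Suppose that the gradient steps at depth $n$ start from $\Theta_n^*+\Delta$ with $\|\Delta\|_{n,*}\le d^{-C}$, and that their batches are accurate. Then the iterates stay in this ball, and the last one has error $\lesssim\Lambda_{n+1}+\tau$ in the same norm.*

**Proof** Let $A=\mathbb E_x[\nabla f_n\nabla f_n^\top]$ at $\Theta_n^*$. By Lemmas 10(b) and 11, $d^{-5}I\preceq A\preceq\eta^{-1}I$. The population gradient at $\Theta=\Theta_n^*+\Delta$ is
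$$\mathbb E_x\big[(f_n(x;\Theta)-f_n(x;\Theta_n^*))\nabla f_n(x;\Theta)\big]-\mathbb E_x[r_n\nabla f_n(x;\Theta)].$$
By Taylor's theorem and Lemma 10(b), the first term differs from $A\Delta$ by $\lesssim\|\Delta\|_{n,*}^2$. The second term is $\lesssim\Lambda_{n+1}$ by Lemma 13(b), and it is zero when $n=L$. So for an absolute $C'$, one step changes the error $\mathsf e=\|\Delta\|_{n,*}$ to at most
$$(1-\eta d^{-5})\,\mathsf e+\eta d^{C'}\big(\mathsf e^2+\Lambda_{n+1}+\tau\big).$$
Choose $C$ with $d^{-C}\le\min\{\varrho,d^{-5-C'}/2\}$. The new error is then at most $(1-\eta d^{-5}/2)\,\mathsf e+\eta d^{C'}(\Lambda_{n+1}+\tau)$. Since $\Lambda_{n+1}+\tau\le2\delta$, the ball is preserved for large $C_0$. After $T$ steps, the error is at most $\tau+2d^{5+C'}(\Lambda_{n+1}+\tau)$. ∎

**Proof of Theorem 1** Assume first that all batches are accurate. We prove by induction over $n\in\mathcal R\cup\{0\}$ that, after a relabelling, the trained model of depth $n$ has parameters $\Theta_n^*+\Delta$ with
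$$\|\Delta\|_{n,*}\lesssim\Lambda_{n+1}+\tau. \tag{11}$$
The hidden exponent is that of Lemma 15, so it does not grow with $n$. For $n=0$, (11) holds because $a^0$ is an accurate average.

Suppose that (11) holds for some $n<L$, and note that $\tau\le\delta\Lambda_l$ for every $l\le L$. Throughout the next block, the residual used by the algorithm is
$$y-f_n(x;\Theta)=r_n+u+\xi,\qquad u=f_n(\cdot;\Theta_n^*)-f_n(\cdot;\Theta).$$
By Lemma 10(b), $\|u\|_{L^2}\lesssim\Lambda_{n+1}$. Let $\mathsf e_l=\|\Delta\|_l$ be the error of the hidden layers just after step 2 for layer $l$. For $l=n$, let $\mathsf e_n\lesssim\delta$ be the error in (11).

*The earlier readouts do not disturb the moments.* We claim that, for $l$ in this block with $\mathsf e_{l-1}\le\varrho$,
$$\big|\mathbb E_x[u\,S_I(h^{l-1}(x;\Theta))]\big|\lesssim\delta\Lambda_l .$$
If $l>n+1$, this follows from $\Lambda_{n+1}\le\delta\Lambda_l$. If $l=1$, then $u$ is constant and the expectation is zero.

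If $l=n+1\ge2$, replace $u$ by $-\dot f_n$, and replace $h^n(x;\Theta)$ by the true $h^n$. By Lemma 10(b), this changes the expectation by $\lesssim\Lambda_{n+1}^2\le\delta\Lambda_l$. Now expand $\dot f_n$ as in (8) and apply (7) at layer $n$. All main terms vanish by the orthogonality in Lemma 12. What remains is $\lesssim\delta\|\Delta\|_{n,*}\lesssim\delta\Lambda_l$. This proves the claim.

*Recovery of the block.* The claim and Lemma 13(a) give
$$\|\hat H_p-H_p\|\lesssim\Lambda_l(\delta+\mathsf e_{l-1}^2).$$
By Lemma 14, after relabelling layer $l$,
$$\mathsf e_l\le\Gamma\mathsf e_{l-1}+d^{C_2}(\delta+\mathsf e_{l-1}^2).$$
Here $C_2$ is an absolute constant, which we take large enough that $\mathsf e_n\le d^{C_2}\delta$ and that the bound is valid whenever $\mathsf e_{l-1}\le d^{-C_2}$. In that range it implies $\mathsf e_l\le(\Gamma+1)\mathsf e_{l-1}+d^{C_2}\delta$. By induction along the block,
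$$\mathsf e_l\le(2\Gamma)^{l-n}d^{C_2}\delta\le d^{C_2+2}\delta .$$
For large $C_0$, this keeps the errors in the required range.

*The new readout.* Let $l$ be the end of the block. By (7), all means $\mathbb E_xh^m_i$ are $\lesssim\delta$ in modulus, and $\|2\mathbb E_x[r_nh^l]-a^l\|\lesssim\delta$ for the true $h^l$ and $a^l$. Since $\|u\|_{L^2}$ and $\mathsf e_l$ are $\lesssim\delta$, the readout computed in step 3 has error $\lesssim\delta$. The constants $a^0$ in $\Theta_n^*$ and $\Theta_l^*$ are both $\lesssim\delta$ in modulus. So gradient descent starts within $\lesssim\delta$ of $\Theta_l^*$. Lemma 15 applies and gives (11) at depth $l$.

At $n=L$, (11) reads $\|\Delta\|_{L,*}\lesssim\tau\le\delta\epsilon$. For large $C_0$, this gives the stated parameter errors. Lemma 10(b) then gives the $L^2$ error.

*Sampling.* The algorithm uses at most $L(T+4)+1$ batches. As long as the previous batches were accurate, Lemma 10(b) shows that each averaged quantity has second moment $\lesssim1$. By Chebyshev's inequality, the next batch is inaccurate with probability $\lesssim1/(N\tau^2)$. For large $C_1$, all batches are accurate with probability at least $1-1/(2d)$.

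The numbers of samples and operations are $d^{O(1)}TN=d^{O(1)}\tau^{-2}\log^2(1/\tau)$. Since $C_0$ is absolute and $\log(1/\tau)\le d+\log(1/\epsilon)$, this is the stated bound. ∎

## Appendix B. Proof of Theorem 2

We use Lemmas 5 and 6, Corollary 7 and (3). None of them requires $\Gamma^s\le d$.

Fix the random seed of the algorithm. Let $f_<=\sum_{m\in\mathcal R,\,m<l}\langle a^m,h^m\rangle$, so that $y=f_<(x)+G_l(\theta^l(x))+\xi$. The *reference answer* to a query is its expectation when $\theta^l(x)$ is replaced by an independent sample from $\mu$. This answer does not depend on layer $l$.

Run the algorithm with reference answers. Its queries and its output $\hat f$ then do not depend on layer $l$. Our oracle returns the reference answer when it is valid, and the exact answer otherwise.

*The reference answers are valid.* Let $\mathfrak n$ be the standard normal density. For $t\in\mathbb R$, put
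$$Q_t=\mathfrak n(t-G_l)-\mu\big(\mathfrak n(t-G_l)\big),\qquad B_t=\sup_{|v|\le dL}\mathfrak n(t-v).$$
Then $|Q_t|\le B_t$ and $\int B_t\,dt\le1+dL$. For a query $\Phi$ of the reference run, the exact answer minus the reference answer is
$$\int\mathbb E_x\big[\Phi(x,t+f_<(x))\,Q_t(\theta^l(x))\big]\,dt. \tag{12}$$
Within the block, $G_l(\theta^l)=G_{l^+}(\theta^{l^+})$. So (3) gives
$$\mathbb E([Q_t]^2)\le B_t^2\Big(\prod_{i=l+1}^{l^+}\beta_i^2+2\zeta\Big).$$
Condition on the layers after $l$. Apply Lemma 6, with $U$ the product of the query values at two independent inputs, and then average over those layers. The integrand of (12) has second moment at most
$$B_t^2\Big(\prod_{i=l}^{l^+}\beta_i^2+3\zeta\Big)\le4B_t^2(3\Gamma)^{2s}e^{-\omega^2}.$$
By Minkowski's inequality, (12) is $O_2((3\Gamma)^se^{-\omega^2/2})$. By Chebyshev's inequality, some reference answer is invalid with probability $\lesssim q\tau^{-2}(3\Gamma)^{2s}e^{-\omega^2}$. For large $C$, this is at most $1/(2d)$. Outside this event, the actual run equals the reference run.

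*The output of the reference run is poor.* Write $G(x)=G_l(\theta^l(x))$. We may assume that $\hat f\in L^2$. Let $\psi$ be $\hat f-f_<$ normalised in $L^2$, or $1$ if this difference is zero. Then
$$\|\hat f-f^*\|_{L^2}^2\ge\|G\|_{L^2}^2-\langle G,\psi\rangle^2 .$$
Condition on the layers after $l$, and apply Lemma 6 with $U=\psi(x)\psi(x')$, for which $\mathbb EU^2=1$. This gives $\langle G-g_l,\psi\rangle=O_2(\delta)$.

By Corollary 7(a), $\mathbb E_xG-g_l$ and all $\mathbb E_xh_i^m$ are $O_2(\delta)$. Hence $g_l=O_2(\delta)$, and so $\langle G,\psi\rangle=O_2(\delta)$. The same corollary shows that, up to $O_2(\delta)$, $\mathbb E_x[h_i^mh_j^{m'}]$ equals $1/2$ when $(m,i)=(m',j)$ and equals zero otherwise. Therefore, with probability at least $1-1/(2d)$,
$$\|\hat f-f^*\|_{L^2}^2\ge\frac12\sum_{m\in\mathcal R,\,m\ge l}\|a^m\|^2-d^{O(1)}\delta .$$
The sum is at least $d^{-3}$, so the theorem follows for large $C_0$. ∎

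## Appendix C. Proof of Theorem 3

Condition on $V$, and let $\Pi$ be the orthogonal projection onto it. Put $F^{(m)}=\langle a^m,h^m\rangle$, so that $\mathbb E\|F^{(m)}\|_{L^2}^2=\|a^m\|^2/2$. For $m<m'$, averaging over $b^{m'}$ shows that $\mathbb E\langle F^{(m)},(I-\Pi)F^{(m')}\rangle=0$. It therefore suffices to prove, for $m\in\mathcal R$ with $m\ge l_0$, that
$$\mathbb E\|\Pi F^{(m)}\|^2=O(d^{-1/8})\,\|a^m\|^2 .$$

Let $F$ be $F^{(m)}$ expressed as a function of $\theta^1$, and put $\nu(k)=\mathbb E|\hat F(k)|^2$. Then $\sum_k\nu(k)=\|a^m\|^2/2$. With $\chi_k(x)=e^{\mathrm i\langle k,W^1h^0\rangle}$, Parseval's identity in $b^1$ gives
$$\mathbb E\|\Pi F^{(m)}\|^2=\sum_k\nu(k)\,\mathbb E\|\Pi\chi_k\|^2 .$$
We split the sum at $\|k\|^2=K$, where $K=(\log d)^{l_0-2}$.

*High frequencies are far from $V$.* Let $\|k\|^2>K$, and let $v\in V$ have unit norm. Put $D=\|x-x'\|^2/(2d)$. By Cauchy–Schwarz and the moment generating function of the chi-squared law,
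$$\mathbb E|\langle v,\chi_k\rangle|^2=\mathbb E\big[v(x)v(x')e^{-\gamma_1^2\|k\|^2D}\big]\le(1+4\gamma_1^2K/d)^{-d/4}\le e^{-\min\{d,(\log d)^{l_0-1}\}/4}.$$
The last step uses $\log(1+4t)\ge\min\{t,1\}$. Summing over an orthonormal basis of $V$ gives $\mathbb E\|\Pi\chi_k\|^2\le d^{-1/8}$.

*Low frequencies carry little weight.* By (2),
$$\sum_{\|k\|^2\le K}\nu(k)\le e\cdot\mathbb E[F(\theta)F(\theta')],\qquad(\theta,\theta')\sim\mu_{e^{-1/K}} .$$
Propagate this pair through the network. Given the past, its phases at layer $l$ have law $\mu_{e^{-t_l}}$, where $t_1=1/K$ and $t_{l+1}=\gamma_{l+1}^2D_l$. Here $D_l$ is the average of $d$ conditionally independent copies of $Y=(\sin\theta_1-\sin\theta_1')^2$ under $\mu_{e^{-t_l}}$.

Put $\bar t=\min\{t_l,1\}$. Conditionally on $t_l$,
$$\mathbb EY=1-e^{-t_l}\ge\bar t/2,\qquad \mathbb EY^2\le\min\{16,12t_l^2\}\le16\bar t^2 .$$
By Chebyshev's inequality, $D_l\ge\bar t/4$ except with probability $256/d$. In that case $t_{l+1}\ge\bar t\log d$, because $C_0\ge4$. So except with probability $256L/d$, we have $t_{l_0-1}\ge1$ and $t_m\ge\log d$. Hence
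$$\mathbb E[F(\theta)F(\theta')]=\tfrac12\|a^m\|^2\,\mathbb Ee^{-t_m}=O(L/d)\,\|a^m\|^2 .$$
Since $\|\Pi\chi_k\|\le1$, adding the two ranges of frequencies completes the proof. ∎
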